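\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,stmaryrd}

\newtheorem{thrm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{propo}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cyl}[1]{\llbracket #1 \rrbracket}
\newcommand{\res}[1]{{\upharpoonright}_{#1}}
\newenvironment{constr}{\begin{proof}[Construction]\renewcommand{\qedsymbol}{}}{\end{proof}}
\newenvironment{veri}{\begin{proof}[Verification]}{\end{proof}}

\begin{document}

\title[Algorithmic probability under a distorted input measure]{Algorithmic probability \\ under a distorted input measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Algorithmic probability is the output distribution of a universal monotone machine that reads random bits. It is known that these bits may come from any continuous computable measure. We determine what happens when the input measure merely has next-bit probabilities within a fixed factor of those of such a reference measure, and may otherwise be incomputable and adversarial. For every universal machine compatible with the reference measure, the logarithmic regret on $n$ bits drawn from any computable measure is $O(b(n))$, almost surely and in expectation. Here $b(n)=\min_{m\geq n}K(m)$ grows more slowly than every unbounded nondecreasing computable function. This order is exact: for every factor greater than $1$ there is a single distorted input measure under which every monotone machine has regret $\Omega(b(n))$ against every continuous computable measure. For distortions of the uniform measure, that is, for Santha--Vazirani sources, we also show that the worst-case probability of any event concerning the first $n$ output bits is an explicit power of its algorithmic probability, up to a factor $2^{O(b(n))}$.
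\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Solomonoff \cite{Sol64} and Levin \cite{ZL70} assigned to a string $\sigma$ the probability $\lambda_U(\sigma)$ that a universal monotone machine $U$, reading fair coin tosses, writes an output that begins with $\sigma$. The case for this \emph{a priori semimeasure} as a method of induction is that it dominates every computable measure $\nu$. Its cumulative logarithmic loss therefore exceeds that of $\nu$ by at most a constant, and on data drawn from $\nu$ its predictions converge to the true ones \cite{Sol78}.

Sterkenburg \cite{Ste17}, building on Wood, Sunehag, and Hutter \cite{WSH13}, showed that the coin need not be fair. For every continuous computable measure $\pi$, the transformations $\pi_U$ by the universal machines compatible with $\pi$ are exactly the a priori semimeasures. He used this to question the link between algorithmic probability and the principle of indifference (see also \cite{Ste26}). Grau-Moya et al.\ \cite[Theorem 9]{GM24} prove a version of the result in order to justify training predictors on programs that are not sampled uniformly.

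These results need the input measure to be computable, and their proofs use it in full: among the machines that $U$ simulates, there is one that knows $\pi$ exactly and removes its bias. One exact specification of the input has thus been exchanged for another. A physical source of noise, or a person's credence over programs, need not come with any exact specification. Is an approximate one enough for universal induction?

We answer this question for the following notion of approximation. Call $\mu$ a \emph{$\Gamma$-distortion} of $\pi$ if each next-bit probability under $\mu$ is within a factor $\Gamma$ of the corresponding one under $\pi$. The errors may depend on the whole past, they may be incomputable, and they may be chosen with knowledge of $U$. They also accumulate, so that $\mu$ and $\pi$ can differ by an exponential factor on long strings. Let
$$b(n):=\min_{m\geq n}K(m)$$
be the inverse busy beaver function, with $K$ the prefix-free Kolmogorov complexity. Our main result is that for every continuous computable $\pi$, every universal $U$ compatible with $\pi$, every $\Gamma>1$, and every continuous computable data distribution $\nu$,
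\begin{equation}\label{eq:main}
\sup_{\mu}\ \sum_{|\sigma|=n}\nu(\sigma)\log\frac{\nu(\sigma)}{\mu_U(\sigma)}\;=\;\Theta(b(n))\qquad(n\to\infty),
\end{equation}
where $\mu$ ranges over the $\Gamma$-distortions of $\pi$.

The upper bound holds for all computable $\nu$, continuous or not. It says that a universal machine, with no information about the distortion, still learns every computable measure, at a cost that grows more slowly than any unbounded nondecreasing computable function. The lower bound says that this cost cannot be avoided, however close $\Gamma$ is to $1$. One distortion enforces it on all machines and for all continuous computable $\nu$ at once. Both bounds also hold almost surely. We show in addition that a distortion can destroy the almost sure convergence of the predictions, and that mere continuity of an incomputable input measure does not even guarantee linear regret.

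The distortions of the uniform measure are the \emph{semi-random sources} of Santha and Vazirani \cite{SV86}, who showed that no function turns every such source into a nearly unbiased bit. So the bias cannot be removed as it is in the computable case. The closest positive results are the deterministic condensers of Doron, Moshkovitz, Oh, and Zuckerman \cite{DMOZ23} and of Goodman, Li, and Zuckerman \cite{GLZ24}. These produce a string of prescribed length whose distribution is, up to a small error, at most a constant times the uniform one. Logarithmic loss calls for a bound in the other direction and without additive error, which we prove with the optimal exponent. Our lower bound faces a further difficulty: it must handle machines that produce their output after incomputably long delays, or not at all.

The main result is proved in Section \ref{sec:main}. The rest of this section fixes notation (Subsection \ref{subsec:nota}), relates distortions to semi-random sources (Subsection \ref{subsec:dist}), and shows how to sample from such a source (Subsection \ref{subsec:samp}).

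\subsection{Basic notions and notation}\label{subsec:nota}
We mostly follow the notation of \cite{Ste17}. For background, see \cite{DH10,LV08}.

\subsubsection*{Strings and measures}
We write $\B=\{0,1\}$, and $\B^n$, $\B^{\leq n}$, $\B^*$, $\B^\omega$ for the strings of length $n$, of length at most $n$, of finite length, and of infinite length. The empty string is $\epsilon$, the prefix relation is $\preccurlyeq$, and $X\res{n}$ consists of the first $n$ bits of $X$. The set of infinite extensions of $\rho$ is $\cyl{\rho}$. The symbol $\log$ denotes the binary logarithm.

A \emph{measure} is a Borel probability measure on $\B^\omega$, and it is \emph{continuous} if it has no atoms. We abbreviate $\mu(\cyl{\rho})$ to $\mu(\rho)$. If this is positive, the conditional measure $\mu^\rho$ is given by $\mu^\rho(\tau):=\mu(\rho\tau)/\mu(\rho)$. The uniform measure is $\lambda$. A \emph{semimeasure} is a function $\kappa:\B^*\to[0,1]$ with $\kappa(\sigma0)+\kappa(\sigma1)\leq\kappa(\sigma)$. For prefix-free $A$ we put $\kappa(A):=\sum_{\sigma\in A}\kappa(\sigma)$.

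\subsubsection*{Machines and transformations}
A \emph{monotone machine}, or simply a machine, is a c.e.\ set $M$ of pairs $(\rho,\sigma)$ of strings in which comparable inputs $\rho$ have comparable outputs $\sigma$. The inputs on which $M$ writes at least $\sigma$ form the open set
$$G_M(\sigma):=\bigcup\{\cyl{\rho}:(\rho,\sigma')\in M\text{ for some }\sigma'\succcurlyeq\sigma\}.$$
Incomparable strings have disjoint such sets. We let $G_M(A):=\bigcup_{\sigma\in A}G_M(\sigma)$. The \emph{transformation} by $M$ of a measure $\mu$, computable or not, is the semimeasure
$$\mu_M(\sigma):=\mu(G_M(\sigma)).$$

Let $M[t]$ consist of the pairs that are enumerated into $M$ within $t$ steps and whose components have length at most $t$. We write $G_M(\cdot)[t]$ for $G_{M[t]}(\cdot)$. Membership in such a set is determined by the first $t$ bits of the input.

\subsubsection*{Universal machines}
Let $\{M_e\}_e$ be an acceptable enumeration of the machines. A machine $U$ is \emph{universal} if there is a computable prefix-free sequence $\{\rho_e\}_e$ of distinct strings with $(\rho_e\rho,\sigma)\in U\Leftrightarrow(\rho,\sigma)\in M_e$. It is \emph{compatible} with $\pi$ if $\pi(\rho_e)>0$ for all $e$. Every universal machine is compatible with $\lambda$.

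For universal $U$, the a priori semimeasure $\lambda_U$ \emph{dominates} every computable measure $\nu$: there is a $k$ with $\nu\leq2^k\lambda_U$ on all strings \cite{ZL70}. By Sterkenburg's theorem quoted above, the same is true of $\pi_U$ whenever $\pi$ is continuous and computable and $U$ is compatible with $\pi$.

\subsubsection*{Regret}
The \emph{regret} of a semimeasure $\kappa$ against a measure $\nu$ on the first $n$ bits of $Y\in\B^\omega$ is
$$R_n(Y):=\log\frac{\nu(Y\res{n})}{\kappa(Y\res{n})}.$$
We regard it as a random variable under $\nu$, possibly with value $+\infty$. If $\kappa$ is positive everywhere, its normalized \emph{prediction} that $\sigma$ is followed by a $1$ is
$$P(\sigma):=\frac{\kappa(\sigma1)}{\kappa(\sigma0)+\kappa(\sigma1)}.$$

\subsubsection*{The function $b$}
Fix an optimal prefix-free machine $V$ to define $K$. The function $b$ is nondecreasing and unbounded. If $f\geq1$ is a computable, nondecreasing, and unbounded function on $\mathbb N$, then the least $m$ with $f(m)>f(n)$ exceeds $n$ and can be computed from $f(n)$. Hence
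\begin{equation}\label{eq:slow}
b(n)\leq2\log f(n)+O(1).
\end{equation}

\subsection{Distortions and semi-random sources}\label{subsec:dist}

\begin{defn}
Let $\Gamma>1$. A measure $\mu$ is a \emph{$\Gamma$-distortion} of a measure $\pi$ if the two are positive on the same finite strings, and for every such string $\rho$ and both bits $x$,
$$\Gamma^{-1}\pi^\rho(x)\leq\mu^\rho(x)\leq\Gamma\pi^\rho(x).$$
For $0<\delta<1/2$, a \emph{$\delta$-source} is a measure $\mu$ with $\mu(\rho x)\geq\delta\mu(\rho)$ for all strings $\rho$ and bits $x$.
\end{defn}

The $\Gamma$-distortions of $\lambda$ are exactly the $\delta$-sources for $\delta=1/(2\Gamma)$. If $\mu$ is a $\Gamma$-distortion of $\pi$, then $\mu^\rho$ is one of $\pi^\rho$. In particular, the conditional measures of a $\delta$-source are $\delta$-sources.

\subsubsection*{From distortions to sources}
The first lemma reduces an arbitrary reference measure to the uniform one.

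\begin{lmm}\label{lmm:reduce}
From an index of a continuous computable measure $\pi$ one can compute an index of a machine $F$ with the following property. For every $\Gamma$-distortion $\mu$ of $\pi$, the transformation $\mu_F$ is a $\delta$-source, with $\delta=\exp(-24\Gamma^2)$.
\end{lmm}

\begin{constr}
The machine reads its input in blocks and writes one bit per block. Let $\rho$ be the concatenation of the blocks read so far, initially $\epsilon$. The machine searches for a string $\tau$ with
$$\pi(\rho)/8<\pi(\rho\tau)<\pi(\rho)/2.$$
It then reads a block of $|\tau|$ bits, and writes $1$ if the block is $\tau$ and $0$ otherwise.
\end{constr}

\begin{veri}
Suppose $\pi(\rho)>0$. If we keep extending $\rho$ by a most probable bit, the measure tends to $0$ by continuity, and it is at most halved in each step. So the search succeeds, and $F$ has infinite output on $\mu$-almost every input.

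Let $x_i$ and $y_i$ be the probabilities, under $\pi$ and under $\mu$, of the $i$-th bit of $\tau$ given $\rho$ and the earlier bits of $\tau$. From $1/8<\prod_ix_i<1/2$ we get $x_i>1/8$ and $1/2<\sum_i(1-x_i)<3$. The definition of a distortion, applied to both bits, gives
$$y_i\geq\frac1{8\Gamma},\qquad \frac{1-x_i}{\Gamma}\leq1-y_i\leq\Gamma(1-x_i).$$
Since $1-y\leq\ln(1/y)\leq(1-y)/y$, it follows that
$$\frac1{2\Gamma}\leq\sum_i\ln\frac1{y_i}\leq24\Gamma^2.$$
Hence $\mu^\rho(\tau)=\prod_iy_i$ lies in $[\delta,1-\delta]$. This is the probability that the next output bit is $1$, given all earlier blocks. By averaging, the same bounds hold given the earlier output bits.
\end{veri}

\subsubsection*{Building distortions}
For the lower bounds we need a supply of distortions. We use the observation, familiar from the theory of semi-random sources \cite{RVW04}, that a density close to $1$ on a whole block changes each next-bit probability only slightly.

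Given $\Gamma>1$, fix $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)\leq\Gamma$. For integers $d<d'$, a \emph{tilt} of $\pi$ on $[d,d']$ is a function $w:\B^\omega\to[1-\theta,1+\theta]$ that depends only on the first $d'$ bits and satisfies
$$\int_{\cyl{\rho}}w\,d\pi=\pi(\rho)\qquad\text{for all }\rho\in\B^d.$$

\begin{lmm}\label{lmm:tilts}
For $j\geq1$, let $w_j$ be a tilt of $\pi$ on $[d_j,d'_j]$, where $d'_j\leq d_{j+1}$. There is a $\Gamma$-distortion $\mu$ of $\pi$ such that $\mu(C)=\int_Cw_1\cdots w_j\,d\pi$ for every $j\geq 0$ and every event $C$ determined by the first $d_{j+1}$ bits.
\end{lmm}

\begin{proof}
The product $w_1\cdots w_j$ depends only on the first $d_{j+1}$ bits, and given these bits $w_{j+1}$ has mean $1$. So the prescriptions are consistent and define a measure, which is positive on the same strings as $\pi$. Let $\pi(\rho x)>0$. If $|\rho|<d_1$, then $\mu^\rho(x)=\pi^\rho(x)$. If $d_j\leq|\rho|<d_{j+1}$, then $\mu^\rho(x)/\pi^\rho(x)$ is the $\pi$-average of $w_j$ over $\cyl{\rho x}$ divided by its $\pi$-average over $\cyl{\rho}$. This lies between $\Gamma^{-1}$ and $\Gamma$.
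\end{proof}

\subsection{Sampling from a semi-random source}\label{subsec:samp}
The first $m$ bits of a $\delta$-source can fall in a given half of $\B^m$ with exponentially small probability. A suitable function of a longer segment does much better: it hits every set with a probability that is bounded below in terms of $\delta$ and the density of the set alone.

\begin{propo}\label{propo:sample}
From $m$ one can compute a number $N$ and a function $\Phi:\B^N\to\B^m$ such that for every $\delta$-source $\mu$ and every $S\subseteq\B^m$,
$$\mu(\Phi^{-1}(S))\geq c_\delta\,\lambda(S)^{\log(1/\delta)},\qquad\text{where }c_\delta:=\delta^4\prod_{j\geq3}\bigl(1-(1-\delta)^j\bigr)>0.$$
\end{propo}

\begin{constr}
Let $r:=2^m+m+3$ and $N:=m+3+\sum_{j=3}^{r-1}j$. The \emph{height} of $\rho\in\B^{\leq N}$ is $N-|\rho|$. For nonempty $S$, put $p:=\lambda(S)$ and
$$h_3:=\lceil\log(1/p)\rceil+3,\qquad h_{j+1}:=h_j+j\quad(3\leq j<r).$$
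Then $0\leq N-h_r\leq m$. Given $\Phi$, call a string of height $h_3$ \emph{bad} for $S$ if it has no extension in $\Phi^{-1}(S)$. Call a string of height $h_{j+1}$ bad for $S$ if at least two of its $2^j$ extensions of height $h_j$ are bad for $S$. By exhaustive search, choose $\Phi$ so that for no nonempty $S$ there is a bad string of height $h_r$.
\end{constr}

\begin{veri}
To see that such a function exists, choose its values independently and uniformly. Fix $S$, and let $q_j$ be the probability that a given string of height $h_j$ is bad. We claim that $q_j\leq2^{-3j}$. First, $q_3=(1-p)^{2^{h_3}}\leq e^{-8}<2^{-9}$. Distinct strings of equal height are bad independently, so inductively
$$q_{j+1}\leq2^{2j}q_j^2\leq2^{-4j}\leq2^{-3(j+1)}.$$
There are fewer than $2^{2^m}$ nonempty sets $S$, each with at most $2^m$ strings of height $h_r$. As $2^{2^m+m-3r}<1$, the search succeeds.

Now let $\mu$ be a $\delta$-source. Given a string of height $h_3$ that is not bad, the conditional probability of $\Phi^{-1}(S)$ is at least $\delta^{h_3}\geq\delta^4p^{\log(1/\delta)}$. A string of height $h_{j+1}$ that is not bad has at most one bad extension of height $h_j$, and this extension has conditional probability at most $(1-\delta)^j$. So in passing from height $h_j$ to height $h_{j+1}$, the lower bound for strings that are not bad is multiplied by $1-(1-\delta)^j$. At height $h_r$ no string is bad, and the bound is still at least $c_\delta p^{\log(1/\delta)}$. Averaging over the strings of that height completes the proof.
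\end{veri}

\section{The distorted a priori semimeasures}\label{sec:main}
We now study $\mu_U$ for distortions $\mu$. Subsection \ref{subsec:upper} compares it to $\lambda_U$ and derives the upper bound in \eqref{eq:main}. Subsection \ref{subsec:sched} develops the tools for biasing the output of an arbitrary machine. Subsection \ref{subsec:exact} proves the lower bound, gives two further limitations, and ends with a discussion.

\subsection{Universal prediction}\label{subsec:upper}

\subsubsection*{A substitute for dominance}
The following inequality takes over the role of dominance. It is important that it holds for sets of strings, and not only for single strings.

\begin{thrm}\label{thrm:compare}
Let $\pi$ be a continuous computable measure, $U$ a universal machine compatible with $\pi$, and $\Gamma>1$. There are $c>0$ and $\alpha>1$ such that
\begin{equation}\label{eq:compare}
\mu_U(A)\geq c\,2^{-\alpha b(n)}\lambda_U(A)^\alpha
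\end{equation}
for every $\Gamma$-distortion $\mu$ of $\pi$, every $n$, and every prefix-free $A\subseteq\B^{\leq n}$.

If $\pi=\lambda$, one can take $\alpha=\log(2\Gamma)$. In that case, with $\mu$ ranging over the $\Gamma$-distortions,
$$c\,2^{-\alpha b(n)}\lambda_U(A)^\alpha\;\leq\;\inf_\mu\mu_U(A)\;\leq\;\lambda_U(A)^\alpha.$$
\end{thrm}

We build a machine $T$ that first reads a bound on the output length, and then uses Proposition \ref{propo:sample} to sample from a rounded copy of $\lambda_U$. The rounding is a finite version of Levin's construction of a machine from a semimeasure \cite{ZL70}.

\begin{constr}
Fix $m_0\in\mathbb N$ with $\lambda\leq2^{m_0}\lambda_U$. Given $k$, let $m:=k+m_0+1$. We enumerate sets $S_\sigma\subseteq\B^m$, for $\sigma\in\B^{\leq k}$, such that $S_{\sigma0}$ and $S_{\sigma1}$ are always disjoint subsets of $S_\sigma$. At stage $t$ we go through the strings $\sigma$ in order of length, and enlarge $S_\sigma$ to size $\lfloor2^m\lambda_{U[t]}(\sigma)\rfloor$. There are enough unused elements for this, because $\lambda_{U[t]}$ is a semimeasure and $\lfloor x\rfloor+\lfloor y\rfloor\leq\lfloor x+y\rfloor$.

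The machine $T$ reads a program $z$ in the domain of $V$ and sets $k:=V(z)$. It computes $N$ and $\Phi$ for the corresponding $m$, and reads a further string $\tau\in\B^N$. We put $(z\tau,\sigma)$ in $T$ when $\Phi(\tau)$ enters $S_\sigma$. The strings $z\tau$ form a prefix-free set, and incomparable strings $\sigma$ have disjoint sets $S_\sigma$, so $T$ is monotone.
\end{constr}

\begin{veri}
For $|\sigma|\leq k$ we have $2^m\lambda_U(\sigma)\geq2$, so the final sets satisfy
$$|S_\sigma|\geq2^m\lambda_U(\sigma)-1\geq2^{m-1}\lambda_U(\sigma).$$
Given $n$, choose a program $z$ of length $b(n)$ for some $k\geq n$. For prefix-free $A\subseteq\B^{\leq n}$, the set $S:=\bigcup_{\sigma\in A}S_\sigma$ has $\lambda(S)\geq\lambda_U(A)/2$. Let $\xi$ be a $\delta$-source and $\alpha:=\log(1/\delta)$. Proposition \ref{propo:sample}, applied to $\xi^z$, gives
\begin{equation}\label{eq:T}
\xi_T(A)\geq\xi(z)\,\xi^z(\Phi^{-1}(S))\geq2^{-\alpha b(n)}\,c_\delta\,(\lambda_U(A)/2)^\alpha.
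\end{equation}

If $\pi=\lambda$, take $e$ with $M_e=T$, and $\delta=1/(2\Gamma)$. Then $\mu_U(A)\geq\delta^{|\rho_e|}(\mu^{\rho_e})_T(A)$, and \eqref{eq:compare} follows from \eqref{eq:T}.

For general $\pi$ we use the fixed-point argument of \cite[Lemma 2.7]{Ste17}. By compatibility, the measures $\pi^{\rho_e}$ are continuous and uniformly computable. Let $F_e$ be the machine that Lemma \ref{lmm:reduce} gives for $\pi^{\rho_e}$. By the Recursion Theorem, there is an $e$ such that $M_e$ is the machine that runs $T$ on the output of $F_e$. For every $\Gamma$-distortion $\mu$ of $\pi$, the measure $\xi:=(\mu^{\rho_e})_{F_e}$ is a $\delta$-source with $\delta=\exp(-24\Gamma^2)$, and
$$\mu_U(A)\geq\mu(\rho_e)\,\xi_T(A)\geq\Gamma^{-|\rho_e|}\pi(\rho_e)\,\xi_T(A).$$
Again \eqref{eq:compare} follows from \eqref{eq:T}.

It remains to bound the infimum from above when $\pi=\lambda$. This is a potential argument of a known kind (cf.\ \cite[Theorem 3.1]{HSS}). Put $\delta=1/(2\Gamma)=2^{-\alpha}$, and let $\phi(\rho)$ be the $\lambda$-probability of $G_U(A)$ given $\cyl{\rho}$. Let $\mu$ always give conditional probability $\delta$ to a one-bit extension with the larger value of $\phi$. For $0\leq x\leq y$ we have
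$$\delta(y+x)^\alpha+(1-\delta)(y-x)^\alpha\leq y^\alpha,$$
since the left side is convex in $x$ and equality holds at both endpoints. Hence $\phi(X\res{t})^\alpha$ is a supermartingale under $\mu$. It is eventually $1$ for every $X$ in the open set $G_U(A)$. By Fatou's lemma, $\mu_U(A)\leq\phi(\epsilon)^\alpha=\lambda_U(A)^\alpha$.
\end{veri}

\subsubsection*{The upper bound}
For a single string, \eqref{eq:compare} allows the logarithmic loss to be multiplied by $\alpha$. Applied to the set of all strings on which the loss is too high, it shows that this is rare.

\begin{thrm}\label{thrm:upper}
Let $\pi,U,\Gamma,\alpha$ be as in Theorem \ref{thrm:compare}. There is a constant $C$ such that the following holds for every $\Gamma$-distortion $\mu$ of $\pi$, every $k$, and every measure $\nu\leq2^k\lambda_U$. (Every computable $\nu$ satisfies this for some $k$.) The regret of $\mu_U$ against $\nu$ and the predictions $P$ of $\mu_U$ satisfy
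\begin{enumerate}[(i)]
\item $\E_\nu\max_{i\leq n}R_i\leq\alpha(k+b(n))+C$ for all $n$;
\item $\limsup_nR_n/b(n)\leq\alpha$, $\nu$-almost surely;
\item $\E_\nu\sum_{i<n}\bigl(P(Y\res{i})-\nu^{Y\res{i}}(1)\bigr)^2\leq\frac{\ln2}{2}\bigl(\alpha(k+b(n))+C\bigr)$ for all $n$.
\end{enumerate}
\end{thrm}

\begin{proof}
Put $r:=\alpha(k+b(n))+\log(1/c)$, and let $t\geq0$. Let $A$ be the set of minimal strings $\sigma\in\B^{\leq n}$ with $\mu_U(\sigma)<2^{-r-t}\nu(\sigma)$. By \eqref{eq:compare},
$$2^{-r}\nu(A)^\alpha\leq\mu_U(A)\leq2^{-r-t}\nu(A).$$
Therefore
\begin{equation}\label{eq:tail}
\nu\Bigl\{\max_{i\leq n}R_i>r+t\Bigr\}=\nu(A)\leq2^{-t/(\alpha-1)}.
\end{equation}
Integrating over $t$ gives (i), with $C=\log(1/c)+(\alpha-1)/\ln2$.

For each value $j$ taken by $b$, apply \eqref{eq:tail} with $t=\sqrt j$ to the largest $n$ such that $b(n)=j$. The resulting probabilities are summable, and the Borel--Cantelli lemma gives (ii).

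The predictions $P$ are the next-bit probabilities of a measure that is at least $\mu_U$ on every string. The Kullback--Leibler divergence from $\nu$ to this measure on $\B^n$ is thus at most $\E_\nu R_n$. Now (iii) follows from (i) by the chain rule and Pinsker's inequality, as in \cite{Sol78}.
\end{proof}

The constants do not depend on $\mu$. So the theorem adds something even for computable distortions, since it gives a bound in which the complexity of $\mu$ plays no part.

\subsection{Schedules}\label{subsec:sched}
To prove a lower bound we will apply $k$ successive tilts, each of which biases a new block of output. A tilt can only act on output that the machine has produced by the time the tilt ends. So we need a sequence of deadlines that most relevant inputs meet, and since the result is to be compared with $b$, the whole sequence must have complexity $O(k)$. Specifying each deadline separately, to exponentially small error, would take on the order of $k^2$ bits. We do better by allowing each input to miss a small fraction of the deadlines.

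Throughout this subsection, fix a machine $M$ and continuous computable measures $\pi$ and $\nu$. By compactness, $\max_{\sigma\in\B^m}\nu(\sigma)$ tends to $0$. So from an index of $\nu$ we can compute an increasing function $g$ with $g(t)>t$ and
\begin{equation}\label{eq:g}
\nu(\sigma)<2^{-2t-1}\qquad\text{for all }\sigma\in\B^{g(t)}.
\end{equation}
Also fix integers $1\leq\ell\leq k$.

\begin{defn}
A \emph{schedule} is a sequence of natural numbers $d_0,\dots,d_k$ with $d_s\geq g(d_{s-1})$ for $1\leq s\leq k$. Its \emph{horizon} is $n:=g(d_k)$. An input $X$ is \emph{on time at step $s$} if
$$X\in G_M(\B^{g(d_{s-1})})[d_s].$$
The \emph{late set} $L$ consists of those $X\in G_M(\B^n)$ that fail to be on time at $\ell$ or more steps.
\end{defn}

The late set is the increasing union of the clopen sets $L[t]:=L\cap G_M(\B^n)[t]$, which can be computed from the schedule.

\begin{lmm}\label{lmm:sched}
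For all integers $d\geq0$ and $J\geq2$ there is a schedule with $d_0=d$ and
$$\pi(L)\leq2^kJ^{-\ell}.$$
A single algorithm computes such a schedule from $d,k,\ell,J$, indices of $M,\pi,\nu$, and a suitable word $u\in\{1,\dots,J\}^k$.
\end{lmm}

\begin{constr}
We traverse the tree of words of length at most $k$ over $\{1,\dots,J\}$, depth first and from left to right. We keep a clock $t$ that never decreases. Initially $t=d$, and the root receives the stamp $d$. Whenever we step down to a new node, we replace $t$ by $g(t)$ and stamp that node with the new value. The stamps on the path to a leaf $u$ then form a schedule $d_0(u),\dots,d_k(u)$. Let $L_u$ be its late set.

At the leaf $u$ we search for a $t_u\geq t$ with $\pi(L_u[t_u])>2^kJ^{-\ell}$. If we find one, we set the clock to $t_u$ and continue the traversal.
\end{constr}

\begin{veri}
If the search at some leaf $u$ never ends, then $\pi(L_u)\leq2^kJ^{-\ell}$. Given $u$, we obtain its schedule by running the traversal until it arrives at $u$. So it suffices to show that not all searches succeed.

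Suppose that they do. Fix an input $X$, and let $S:=\{u:X\in L_u[t_u]\}$. Consider $u,v\in S$ that agree on their first $s-1$ letters and have $v_s<u_s$. The leaf $v$ lies below the node $u_1\dots u_{s-1}$, and we left it before we entered the node $u_1\dots u_s$. Hence
$$d_k(v)\geq d_{s-1}(u)\qquad\text{and}\qquad t_v\leq d_s(u).$$
Since $X\in G_M(\B^{g(d_k(v))})[t_v]$, the input $X$ is on time at step $s$ of the schedule of $u$.

But for every $u\in S$ there are at least $\ell$ steps $s$ at which $X$ is not on time. At each of these, $u_s$ must therefore be the least letter that follows $u_1\dots u_{s-1}$ in any word of $S$. So, given $S$, the word $u$ can be reconstructed from left to right from a set of $\ell$ such positions and its letters in the other positions. This shows that $|S|\leq2^kJ^{k-\ell}$. Integrating over $X$, we get
$$\sum_u\pi(L_u[t_u])\leq2^kJ^{k-\ell}.$$
This is impossible, because the sum has $J^k$ terms, each greater than $2^kJ^{-\ell}$.
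\end{veri}

Next we show that along any schedule we can take weight away from the inputs that are not late and whose output is typical for $\nu$. With $\theta$ as in Subsection \ref{subsec:dist}, put
$$a:=\tfrac12\bigl(\sqrt{1+\theta}+\sqrt{1-\theta}\bigr),\qquad a':=\tfrac12\bigl(\sqrt{1+\theta}-\sqrt{1-\theta}\bigr).$$
Then $0<a'<a<1$, and $\sqrt{1+\theta x}=a+a'x$ for $x=\pm1$.

\begin{lmm}\label{lmm:bias}
Let $d_0,\dots,d_k$ be a schedule with $d_0\geq k$, horizon $n$, and late set $L$. There are tilts $w_s$ of $\pi$ on $[d_{s-1},d_s]$, for $1\leq s\leq k$, and a set $H\subseteq\B^n$ such that
\begin{enumerate}[(i)]
\item $\nu(H)\geq1-a^{k/2}-2^{1-k}$;
\item $w_1(X)\cdots w_k(X)\leq a^k(1-\theta)^{-\ell}$ for all $X\in G_M(H)\setminus L$.
\end{enumerate}
\end{lmm}

\begin{constr}
Fix $s$, and write $d:=d_{s-1}$ and $m:=g(d)$. Consider the functions $\chi:\B^m\to[-1,1]$ that satisfy, for every $\rho\in\B^d$, the two equations
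\begin{equation}\label{eq:balance}
\sum_{\sigma\in\B^m,\ \sigma\succcurlyeq\rho}\nu(\sigma)\chi(\sigma)=0,\qquad
\sum_{\sigma\in\B^m}\pi\bigl(\cyl{\rho}\cap G_M(\sigma)[d_s]\bigr)\chi(\sigma)=0.
\end{equation}
They form a compact convex set that contains $0$. Let $\chi_s$ be an extreme point. Define $w_s(X):=1+\theta\chi_s(\sigma)$ if $X\in G_M(\sigma)[d_s]$ with $\sigma\in\B^m$, and $w_s(X):=1$ if there is no such $\sigma$.

Extend $\chi_s$ to longer strings by ignoring all but the first $m$ bits. For $\sigma\in\B^n$ let $W(\sigma):=\prod_{s=1}^k(1+\theta\chi_s(\sigma))$, and put
$$H:=\{\sigma\in\B^n:W(\sigma)\leq a^k\}.$$
\end{constr}

\begin{veri}
The second family of equations in \eqref{eq:balance} says that $w_s$ is a tilt on $[d_{s-1},d_s]$.

There are $2^{d+1}$ equations in all, so $|\chi_s(\sigma)|<1$ for at most $2^{d+1}$ strings $\sigma\in\B^m$. Otherwise the equations would have a nonzero solution supported on these strings, and we could both add and subtract a small multiple of it, contrary to extremality. By \eqref{eq:g}, these strings have total $\nu$-measure at most $2^{-d}$. Call $\sigma\in\B^n$ \emph{regular} if $\chi_s(\sigma)=\pm1$ for all $s$. The strings that are not regular have measure at most $\sum_s2^{-d_{s-1}}\leq2^{1-k}$.

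The function $\chi_s$ depends only on the first $d_s$ bits. By the first family of equations, it has $\nu$-mean zero given the first $d_{s-1}$ bits. Hence
$$\E_\nu\prod_{s=1}^k(a+a'\chi_s)=a^k.$$
This product is positive, and it equals $\sqrt W$ on regular strings. By Markov's inequality, the regular strings outside $H$ have measure at most $a^{k/2}$. This proves (i).

Let $X\in G_M(\sigma)\setminus L$ with $\sigma\in H$. At each step where $X$ is on time, $w_s(X)=1+\theta\chi_s(\sigma)$. At each of the fewer than $\ell$ other steps, $w_s(X)=1\leq(1+\theta\chi_s(\sigma))/(1-\theta)$. Multiplying gives (ii).
\end{veri}

\subsection{The exact order of the regret}\label{subsec:exact}
We can now show that the term $b(n)$ is necessary.

\begin{thrm}\label{thrm:lower}
For every continuous computable measure $\pi$ and every $\Gamma>1$ there is a $\Gamma$-distortion $\mu$ of $\pi$ with the following property. For every machine $M$ and every continuous computable measure $\nu$ there is a $\gamma>0$ such that the regret of $\mu_M$ against $\nu$ satisfies
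$$\liminf_{n\to\infty}\frac{R_n}{b(n)}\geq\gamma\quad\nu\text{-almost surely},\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\E_\nu R_n}{b(n)}\geq\gamma.$$
\end{thrm}

\begin{constr}
Fix an integer $q\geq1$ with $(1-\theta)^{-1}\leq a^{-q/2}$. Put $J:=2^{4q}$, and for $i\geq1$ put
$$\ell_i:=2^i,\qquad k_i:=q2^i,\qquad\eta_i:=a^{k_i/2}+2^{1-k_i}.$$

We proceed in stages $i\geq1$. Write $i$ as an odd multiple of $2^{\langle e,e'\rangle}$, where $\langle\cdot,\cdot\rangle$ is a computable pairing bijection. Stage $i$ attends to the machine $M^i:=M_e$ and to a measure $\nu_i$. This is the measure with index $e'$ if $e'$ is an index of a continuous computable measure, and it is $\lambda$ otherwise.

Suppose that the earlier stages $r$ have defined horizons $n_r$ and sets $G_r:=G_{M^r}(\B^{n_r})$; let $n_0:=0$. Choose $D_i\geq\max\{k_i,n_{i-1}\}$ such that
\begin{equation}\label{eq:wait}
\sum_{1\leq r<i}\pi(G_r\setminus G_r[D_i])\leq2^{-3k_i}.
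\end{equation}
To be specific, let $z_i$ be the integer with $z_i<2^{3k_i}\sum_{r<i}\pi(G_r)\leq z_i+1$. Let $D_i$ be the first number $D\geq\max\{k_i,n_{i-1}\}$ for which a fixed effective search confirms that $2^{3k_i}\sum_{r<i}\pi(G_r[D])>z_i$.

Apply Lemma \ref{lmm:sched} to $M^i$ and $\nu_i$, with parameters $k_i,\ell_i,J$ and $d=D_i$. This gives a schedule with horizon $n_i$ and late set $L_i$. Apply Lemma \ref{lmm:bias} to this schedule. This gives a set $H_i\subseteq\B^{n_i}$ and $k_i$ tilts, whose product we call $v_i$. By the choice of $q$ and $J$,
\begin{equation}\label{eq:stage}
\pi(L_i)\leq2^{-3k_i},\qquad\nu_i(H_i)\geq1-\eta_i,\qquad v_i\leq a^{k_i/2}\ \text{ on }G_{M^i}(H_i)\setminus L_i.
\end{equation}

Let $\mu$ be the $\Gamma$-distortion that Lemma \ref{lmm:tilts} gives for the tilts of all stages.
\end{constr}

\begin{veri}
We first bound the complexity of the horizons. They are defined without reference to the tilts. To compute $n_i$ from the results of the earlier stages, we need one bit that says which case applies in the definition of $\nu_i$, the integer $z_i\in[-1,i2^{3k_i}]$, and a word in $\{1,\dots,J\}^{k_i}$. Together these take $O(2^i)$ bits. Summing over the stages, we obtain
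\begin{equation}\label{eq:K}
K(n_i)=O(2^i).
\end{equation}

Next we show that
\begin{equation}\label{eq:small}
\mu_{M^i}(H_i)\leq\eta_i.
\end{equation}
Let $f_j:=v_1\cdots v_j$, with $f_0:=1$. On events determined by the first $D_{j+1}$ bits, $\mu$ has density $f_j$ with respect to $\pi$. Also $\int f_j\,d\pi=1$ and $f_j\leq2^{k_1+\dots+k_j}\leq4^{k_j}$. Splitting according to membership in $L_i$, we get from \eqref{eq:stage} that
$$\mu\bigl(G_{M^i}(H_i)[D_{i+1}]\bigr)\leq\int_{G_{M^i}(H_i)}f_{i-1}v_i\,d\pi\leq a^{k_i/2}+4^{k_i}2^{-3k_i}.$$
Every other element of $G_{M^i}(H_i)$ lies in $G_i[D_{j+1}]\setminus G_i[D_j]$ for some $j>i$. This set is determined by the first $D_{j+1}$ bits, so by \eqref{eq:wait} its $\mu$-measure is at most $4^{k_j}2^{-3k_j}$. In total, $\mu_{M^i}(H_i)\leq a^{k_i/2}+\sum_{j\geq i}2^{-k_j}\leq\eta_i$, which is \eqref{eq:small}.

Now fix $M$ and $\nu$. There is an infinite arithmetic progression $I$ of stages, with difference $\Delta$ say, such that $M^i=M$ and $\nu_i=\nu$ for all $i\in I$. For $i\in I$, let $A_i$ be the set of minimal strings $\sigma$ that have a prefix in $H_i$ and satisfy $\mu_M(\sigma)>\sqrt{\eta_i}\,\nu(\sigma)$. Then
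$$\sqrt{\eta_i}\,\nu(A_i)\leq\mu_M(A_i)\leq\mu_M(H_i)\leq\eta_i.$$
So with $\nu$-probability at least $1-\eta_i-\sqrt{\eta_i}$, a sequence has a prefix in $H_i$ and none in $A_i$. For such a sequence,
\begin{equation}\label{eq:forever}
R_n\geq\tfrac12\log(1/\eta_i)\qquad\text{for all }n\geq n_i.
\end{equation}

The horizons increase strictly. For large $n$, let $i(n)$ be the last $i\in I$ with $n_i\leq n$. By \eqref{eq:K},
$$b(n)\leq K(n_{i(n)+\Delta})=O(2^{i(n)}).$$
On the other hand, $\log(1/\eta_i)=\Omega(2^i)$. Hence there is a $\gamma>0$ with $\frac12\log(1/\eta_{i(n)})\geq\gamma b(n)$ for all large $n$. By the Borel--Cantelli lemma, almost surely \eqref{eq:forever} holds for all large $i\in I$. This proves the first assertion.

Since $\mu_M$ is a semimeasure, $\nu\{R_n<-t\}\leq2^{-t}$ for all $t\geq0$. So the negative part of $R_n$ has expectation at most $1/\ln2$, and for large $n$,
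$$\E_\nu R_n\geq\bigl(1-\eta_{i(n)}-\sqrt{\eta_{i(n)}}\bigr)\gamma b(n)-1/\ln2.$$
This proves the second assertion.
\end{veri}

Theorems \ref{thrm:upper} and \ref{thrm:lower} together give the main result.

\begin{cor}\label{cor:main}
Let $\pi$ and $\nu$ be continuous computable measures, $U$ a universal machine compatible with $\pi$, and $\Gamma>1$. The supremum, over all $\Gamma$-distortions $\mu$ of $\pi$, of the expected regret of $\mu_U$ against $\nu$ is $\Theta(b(n))$. For one distortion, which depends only on $\pi$ and $\Gamma$, the regret is $\Theta(b(n))$ both in expectation and $\nu$-almost surely.
\end{cor}

For this distortion, no transformation $\mu_M$ dominates any continuous computable measure, so none is an a priori semimeasure. It also follows that the factor $2^{-\alpha b(n)}$ in \eqref{eq:compare} cannot be replaced by $2^{-o(b(n))}$, since the proof of Theorem \ref{thrm:upper}(i) would then give expected regret $o(b(n))$.

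\subsubsection*{Convergence}
By Theorem \ref{thrm:upper}(iii), the expected number of prediction errors above a fixed size among the first $n$ predictions is $O(b(n))$. There may nevertheless be infinitely many.

\begin{propo}\label{propo:nonconv}
Let $\pi$ be a continuous computable measure, $U$ a universal machine compatible with $\pi$, and $\Gamma>1$. There is a $\Gamma$-distortion $\mu$ of $\pi$ such that the predictions of $\mu_U$ satisfy
$$\limsup_{n\to\infty}P(Y\res{n})\geq\tfrac12+\tfrac\theta6\qquad\text{for $\lambda$-almost every }Y.$$
\end{propo}

\begin{constr}
Let $d_0=n_0=0$. At stage $i\geq1$ we define a length $n_i$ and a tilt $w_i$ on $[d_{i-1},d_i]$. Let $\pi'$ be the measure with density $w_1\cdots w_{i-1}$ with respect to $\pi$. For $\rho\in\B^{d_{i-1}}$, consider the semimeasure $\kappa_\rho(\sigma):=\pi'(\cyl{\rho}\cap G_U(\sigma))$, and put
$$x(\sigma):=\sum_\rho|\kappa_\rho(\sigma0)-\kappa_\rho(\sigma1)|,\qquad y(\sigma):=\sum_\rho\bigl(\kappa_\rho(\sigma0)+\kappa_\rho(\sigma1)\bigr).$$
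Each $2^n\kappa_\rho(Y\res{n})$ is a nonnegative supermartingale under $\lambda$, so it converges almost surely, and its increments tend to $0$ in probability. As both next bits have probability $1/2$, it follows that $2^nx(Y\res{n})\to0$ in probability. On the other hand, $2^{|\sigma|}y(\sigma)$ is bounded away from $0$, because $\pi'_U\geq(1-\theta)^{i-1}\pi_U$ dominates $\lambda$. We can therefore choose $n_i>n_{i-1}$, a set $H_i\subseteq\B^{n_i}$ with $\lambda(H_i)\geq1-2^{-i}$, and $\zeta_i>0$, such that
\begin{equation}\label{eq:even}
x(\sigma)<\theta y(\sigma)/4\quad\text{and}\quad\zeta_i<\theta y(\sigma)/8\qquad\text{for all }\sigma\in H_i.
\end{equation}

Let $G_i:=G_U(\B^{n_i+1})$. Choose $d_i>d_{i-1}$ so large that \eqref{eq:even} remains true with $U[d_i]$ in place of $U$, and that $\pi(G_r\setminus G_r[d_i])\leq4^{-i-1}\zeta_r$ for $1\leq r\leq i$. From now on, $\kappa_\rho$, $x$, and $y$ refer to $U[d_i]$.

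For each $\rho\in\B^{d_{i-1}}$ and $\sigma\in H_i$, move an amount $\theta\min\{\kappa_\rho(\sigma0),\kappa_\rho(\sigma1)\}$ of $\pi'$-measure from $\cyl{\rho}\cap G_U(\sigma0)[d_i]$ to $\cyl{\rho}\cap G_U(\sigma1)[d_i]$, by rescaling each of the two sets by a constant. Let $w_i$ be the rescaling factor, with value $1$ where nothing is moved. Since $\pi'$ is a constant multiple of $\pi$ on each $\cyl{\rho}$, this is a tilt. Let $\mu$ be given by Lemma \ref{lmm:tilts}.
\end{constr}

\begin{veri}
Let $\sigma\in H_i$, and write $x,y$ for $x(\sigma),y(\sigma)$. The $\mu$-measures of $G_U(\sigma1)[d_i]$ and $G_U(\sigma0)[d_i]$ have sum $y$, and the first exceeds the second by at least $\theta(y-x)-x\geq\theta y/2$. Output that appears later contributes at most
$$\sum_{j\geq i}\mu(G_i[d_{j+1}]\setminus G_i[d_j])\leq\sum_{j\geq i}2^{j+1}4^{-j-1}\zeta_i\leq\zeta_i<\theta y/8.$$
Hence $\mu_U(\sigma1)-\mu_U(\sigma0)\geq3\theta y/8$ and $\mu_U(\sigma1)+\mu_U(\sigma0)\leq9y/8$, so that $P(\sigma)\geq1/2+\theta/6$. By the Borel--Cantelli lemma, $\lambda$-almost every $Y$ has $Y\res{n_i}\in H_i$ for all large $i$.
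\end{veri}

\subsubsection*{Continuity alone}
Some restriction on an incomputable input measure, beyond continuity and positivity, is needed for any result like Theorem \ref{thrm:upper}.

\begin{propo}\label{propo:cont}
For every machine $M$ there is a continuous measure $\mu$, positive on all finite strings, such that the regret of $\mu_M$ against $\lambda$ satisfies $\limsup_nR_n/n=\infty$ almost surely.
\end{propo}

\begin{proof}
Suppose that $\mu$ has been defined on $\B^{\leq d}$. Let the next bit be fair, and put $n:=2(d+1)$. For each $\rho\in\B^{d+1}$ choose an extension $\rho'$, of a common length $d'>d+1$, subject to one condition: if $\cyl{\rho}$ meets $G_M(\B^n)$, then $\cyl{\rho'}\subseteq G_M(\sigma)$ for some $\sigma\in\B^n$. Give $\rho'$ conditional probability $1-2^{-n^2}$, and divide the rest equally among the other extensions of $\rho$ of length $d'$. However we continue, $\mu_M(\sigma)\leq2^{-n^2}$ for all but at most $2^{n/2}$ strings $\sigma\in\B^n$.

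Start with $d=0$ and repeat this step forever. The infinitely many fair bits make $\mu$ continuous. By the Borel--Cantelli lemma, almost surely $R_n\geq n^2-n$ for all but finitely many of the lengths $n$ used.
\end{proof}

\subsubsection*{Discussion}
The theorem of \cite{Ste17} shows that algorithmic probability can be defined without indifference among inputs. It leaves room for the view that its success at prediction still requires a precisely specified distribution of inputs, even if it does not matter which one. Our results separate two parts of that success. Dominance and almost sure convergence are fragile: each can be lost under an arbitrarily small distortion. The bound on the cumulative loss is nearly unaffected. For instance, any credence over inputs that keeps the probability of each next bit away from $0$ and $1$ yields, through any universal machine, regret $O(b(n))$ against every computable measure.

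The results also bear on Occam's razor. One might expect that a machine that cannot trust its input must fall back on short descriptions. A $\delta$-source does guarantee probability $\delta^{Km(\sigma)}$ to $\sigma$, where $Km(\sigma)$ is the length of a shortest input on which $U$ writes at least $\sigma$. But against a fair coin this only bounds the regret by a linear function. Nor is it the right bound for single strings. Day \cite{Day11} proved that for every $\beta<1$ there are infinitely many $\sigma$ with $Km(\sigma)>-\log\lambda_U(\sigma)+\beta\log\log|\sigma|$. By \eqref{eq:slow} and Theorem \ref{thrm:compare}, the worst-case probability of $\sigma$ therefore exceeds $\delta^{Km(\sigma)}$ by an unbounded factor. Up to the factor $2^{O(b(|\sigma|))}$, it is the total weight $\lambda_U(\sigma)$ of all descriptions that determines what can be guaranteed.

We have not determined the optimal constants in \eqref{eq:main}. We also leave open whether the factor $2^{-\alpha b(n)}$ in \eqref{eq:compare} is needed when $\pi=\lambda$, $\alpha=\log(2\Gamma)$, and $A$ consists of a single string.

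\end{document}
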